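# Input-to-State Stability with Guaranteed Safety Can Require Exponentially Large Feedback Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that stability and safety can each be robustly attainable while their combination is feasible but exponentially fragile. For a single integrator in $\mathbb R^3$ with a fixed ring-shaped set of initial conditions, we construct smooth workspaces of volume $O(m)$ and uniform width in which the best tolerable disturbance, per unit Lipschitz constant of a static feedback, has order $2^{-m}$. The best tolerable measurement error has the same order, even for discontinuous feedback. For time-invariant controllers with $q$ bounded internal states that are subject to the same noise, the exact order is $2^{-m/(q+1)}$.

## 1. Introduction

A controller for a safety-critical system has to bring the state to its set-point and keep it out of an unsafe set, and it has to do both under disturbances. Romdlony and Jayawardhana [1] introduced input-to-state safety (ISSf) to quantify the second requirement. They combined it with input-to-state stability (ISS) into *ISS with guaranteed safety* and illustrated this notion on the mobile robot $\dot x=v+u$, using the merged Lyapunov-barrier functions of [2]. A related ISSf notion was developed in [3], and converse theorems for merged certificates were proved in [4,5].

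The known limits of this framework are mostly qualitative. A locally Lipschitz feedback cannot stabilize safely from the whole complement of a bounded obstacle [6,7], so the initial set must be restricted. Further topological obstructions appear in [8,9]. Discontinuous feedback does not avoid the obstructions to smooth control Lyapunov functions if it must withstand measurement errors [10]. The gain bounds in [11] are quantitative, but they come from the local behaviour of the plant and not from obstacles.

These results do not say how much robustness is available when the combined problem *is* feasible. For the robot in a workspace without narrow passages, ISS alone and ISSf alone are attainable with gains that do not depend on the size of the workspace. One might hope to improve the merging approach of [1] so that it keeps a fixed, or at least polynomial, fraction of this robustness.

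In this paper we show that no design method can do so. We construct a three-dimensional workspace with $m$ identical stages. Let $\eta^*(m,q)$ be the supremum of the measurement errors tolerated there by time-invariant controllers with $q$ bounded, noisy internal states. We prove that

$$2^{-15}\,2^{-m/(q+1)}\ \le\ \eta^*(m,q)\ \le\ 24\cdot 2^{-m/(q+1)}\qquad(m\ge1,\ q\ge0).\tag{1}$$

The same order holds for the tolerable disturbance divided by the Lipschitz constant of the controller. We also bound the settling time of time-varying controllers, and we show that the margin does not deteriorate in the corresponding class of planar problems.

The workspace is modelled on the Chinese rings puzzle. Przytycki and Sikora [12] proved Kauffman's conjecture that every solution of the puzzle crosses a certain arc exponentially often. Hass, Snoeyink and Thurston [13] found unknots whose embedded spanning disks all meet a line exponentially often. A count of crossings does not by itself limit robustness, since a flow may press many sheets of a disk together. We show that $2^m$ trajectories meet one short segment with different homotopy classes of motion still to be performed, so that the controller has to tell them apart. To the best of our knowledge, no bound such as (1) has been given before.

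Section 2 recalls the notions that we need. Section 3 proves (1). Section 4 gives consequences for ISS with guaranteed safety and treats the time-varying and planar cases. Section 5 evaluates the bounds on an example.

## 2. Preliminaries

**Notation.** We consider the robot

$$\dot x=v+u,\qquad x(0)=x_0\in\mathcal X_0\subset\mathbb R^n,\tag{2}$$

with control $v$ and disturbance $u$. The symbol $\|\cdot\|$ denotes the maximum norm, and Lipschitz constants refer to it. For $A\subset\mathbb R^N$ we put $[A]_\rho:=A+[-\rho,\rho]^N$. The Euclidean distance to the unsafe set $\mathcal D$ is $|x|_{\mathcal D}$. The classes $\mathcal K$ and $\mathcal{KL}$ are the usual ones. A $\mathcal{KK}$ function vanishes at $(0,0)$ and is strictly increasing in both arguments.

Following [1], the closed loop is *ISS* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that

$$\|x(t)\|\le\beta(\|x_0\|,t)+\gamma(\|u\|_{L^\infty})\tag{3}$$

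for all $x_0\in\mathcal X_0$ and all bounded $u$. It is *ISSf* if there are $\sigma,\phi\in\mathcal K$, $\mu\in\mathcal{KK}$ and $\delta>0$ such that

$$\sigma(|x(t)|_{\mathcal D})\ge\min\{\mu(|x_0|_{\mathcal D},t),\delta\}-\phi(\|u(t)\|)\tag{4}$$

for almost all $t$, whenever $x_0\notin\mathcal D$ and the right-hand side is positive for almost all $t$. As in [1, Proposition 1], these functions do not depend on $x_0$. The loop is *ISS with guaranteed safety* if both properties hold.

A *complex of mesh $h$* is a finite union of closed cells of the cubical grid with vertices $h\mathbb Z^N$. If a cell $C'$ is a proper face of exactly one cell $C$, removing both is an *elementary collapse*. We use two standard facts.

**(F1)** A contractible complex that embeds in the plane collapses to any of its vertices. Indeed, a nonempty set of its squares has nonzero boundary modulo 2 and so has a free edge. Removing the squares one at a time leaves a tree containing all the vertices.

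**(F2)** Let $r_0:\mathbb R\to\mathbb R$ be the continuous function that equals $j$ on $[j-\frac14,j+\frac14]$, $j\in\mathbb Z$, and is affine in between. Let $r$ apply $r_0$ to each coordinate. For $\rho\le\frac14$ and each cell $C$ of mesh 1, $r$ maps the convex set $[C]_\rho$ onto $C$. Hence $r:[Y]_\rho\to Y$ is a homotopy inverse of the inclusion for every complex $Y$ of mesh 1. The same holds at other meshes by scaling.

A *lattice problem* is a pair $K\subset G$ of complexes of mesh 1 in $\mathbb R^n$ with $0\in K$. Its initial set, workspace and unsafe set satisfy

$$\mathcal X_0=[K]_{1/64},\qquad [G]_{1/16}\subset\Omega\subset[G]_{1/8},\qquad\mathcal D=\mathbb B\setminus\Omega,\tag{5}$$

where $\mathbb B$ is an open Euclidean ball about the origin containing $[G]_1$. Thus $\mathcal D$ is open and bounded.

To define $\Omega$, convolve the indicator function of $[G]_{3/32}$ with a fixed mollifier supported in $[-\frac1{32},\frac1{32}]^n$, and take a closed superlevel set. Up to translation, the convolution has only finitely many forms on a unit cube. By Sard's theorem, one level in $(0,1)$ is regular for all $G$, and we use that level. Consequently there is $\delta_0\in(0,\frac1{128})$, depending only on $n$, such that the signed distance to $\partial\mathcal D$ is smooth within distance $2\delta_0$ of $\partial\mathcal D$, with second derivatives bounded independently of $G$.

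## 3. The robustness margin

A *controller of order $q$* is any map $k:\mathbb R^{n+q}\to\mathbb R^{n+q}$. With internal state $z\in\mathbb R^q$, full state $\xi=(x,z)$ and measurement error $e$, the closed loop is

$$\dot\xi=k(\xi+e)+u,\qquad\xi(0)\in\mathcal X_0\times\{0\}.\tag{6}$$

Static feedback is the case $q=0$. The target is $\mathcal T:=[-\frac18,\frac18]^n$.

**Definition 1.** The controller *tolerates $(\varepsilon,\eta)$* if there is a settling time $T>0$ with the following property. For all measurable $u,e$ with $\|u(t)\|\le\varepsilon$ and $\|e(t)\|\le\eta$, every absolutely continuous solution of (6) on an interval $[0,t_1]$ satisfies $\xi(t_1)\in\Omega\times[-1,1]^q$, and also $x(t_1)\in\mathcal T$ if $t_1\ge T$.

The internal states thus have a bounded range and are perturbed like the plant state. Noise-free internal states and hybrid controllers with discrete modes are outside this definition.

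Let us now describe the workspace. Put $J_i=[i,i+1]\times[0,1]$ and $\Gamma_i=\partial J_i\times\{2i\}$. For $i=1,\dots,m$ define a solid ring, a square in its bottom face, and a tube below that square:

$$R_i=([J_i]_1\setminus J_i^\circ)\times[2i-1,2i],\qquad O_i=J_{i-1}\times\{2i-1\},\qquad U_i=\partial J_{i-1}\times[2i-2,2i-1].$$

Here $^\circ$ denotes relative interior. The surface

$$\Sigma_i=(\partial R_i\setminus O_i^\circ)\cup U_i$$

is a torus with one hole. Its boundary is $\Gamma_{i-1}$, and $\Gamma_i$ is a nonseparating curve in its interior. The surfaces $\Sigma_i$ and $\Sigma_{i+1}$ meet exactly in $\Gamma_i$, and nonconsecutive ones are disjoint. We close the last ring with the cap $P=J_m\times\{2m\}$ and set

$$G_m=\Sigma_1\cup\dots\cup\Sigma_m\cup P,\qquad K=\Gamma_0.\tag{7}$$

The complex $G_m$ has $35m+1$ unit squares, so $\Omega$ has volume $O(m)$. The set $\mathcal X_0$ does not depend on $m$.

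**Proposition 1.** *Consider the lattice problem (7) with $m\ge1$. Let $q\ge0$ and $\lambda=2^{-m/(q+1)}$.*

*(a) If a controller of order $q$ tolerates $(0,\eta)$, then $\eta\le24\lambda$.*

*(b) If an $L$-Lipschitz controller of order $q$ tolerates $(\varepsilon,0)$, then $\varepsilon\le12L\lambda$.*

*(c) There is a smooth $5$-Lipschitz controller of order $q$ that tolerates $(\varepsilon,\eta)$ whenever $\varepsilon+5\eta\le2^{-12}\lambda$.*

Part (a) assumes no regularity and no bound on the gain. Rescaling time in (c) shows that (b) is sharp up to an absolute constant for every $L$. We first prove the impossibility statements. Let $p$ be the centre of the cap $P$.

**Lemma 1.** *There are a covering $\widetilde G\to G_m$, a closed lift $\widetilde K$ of $K$, and distinct points $p_a$ over $p$, $a\in\{0,1\}^m$, such that every null-homotopy in $\widetilde G$ of a degree-one loop in $\widetilde K$ passes through all the $p_a$.*

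*Proof.* Choose a vertex on each $\Gamma_i$. In $\Sigma_i$, choose a simple loop $\tau_i$ that crosses $\Gamma_i$ once, at its vertex, and an arc $s_i$ joining the vertices of $\Gamma_{i-1}$ and $\Gamma_i$. With the standard choice of these curves, the rest of $\Sigma_i$ is a 2-cell $P_i$ attached, up to orientations, along

$$\Gamma_{i-1}\,s_i\,\Gamma_i\,\tau_i\,\Gamma_i^{-1}\tau_i^{-1}s_i^{-1}.$$

Together with $P_{m+1}:=P$, this is a CW structure on $G_m$.

Assign the unit vector $\mathbf 1_i\in\mathbb Z^m$ to the edge $\tau_i$, and zero to all other edges. Each attaching word has total zero, so this defines a covering whose cells are indexed by $a\in\mathbb Z^m$. Let $\widetilde K=\Gamma_0^0$, and let $p_a$ be the centre of $P_{m+1}^a$. Modulo 2, the cellular boundaries are

$$\partial P_i^a=\Gamma_{i-1}^a+\Gamma_i^a+\Gamma_i^{a+\mathbf 1_i}\quad(i\le m),\qquad\partial P_{m+1}^a=\Gamma_m^a .$$

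Consider a finite 2-chain with boundary $\Gamma_0^0$. Record its coefficients on the cells $P_i^a$ as a Laurent polynomial $f_i(y_1,\dots,y_m)$ over $\mathbb F_2$. Comparing the coefficients of the lifts of $\Gamma_0,\dots,\Gamma_m$ gives $f_1=1$ and $f_{i+1}=(1+y_i)f_i$. Thus

$$f_{m+1}=\prod_{i=1}^m(1+y_i),$$

and the chain contains $P_{m+1}^a$ for every $a\in\{0,1\}^m$.

A null-homotopy that missed $p_a$ could be pushed radially off the open cell $P_{m+1}^a$. Then $\Gamma_0^0$ would bound a cellular chain not containing that cell, a contradiction. ∎

The next lemma is a form of the chattering argument of Hermes [14]; see also [10].

**Lemma 2.** *If a controller tolerates $(0,\eta)$ with $\eta>0$, then a smooth controller of the same order tolerates $(0,\eta/2)$.*

*Proof.* Take a smooth locally finite partition of unity $\{\chi_y\}$, indexed by the points $y$ of a grid, with $\chi_y$ supported within distance $\eta/4$ of $y$. Put $\bar k=\sum_y\chi_y\,k(y)$. Let $\xi$ solve $\dot\xi=\bar k(\xi+e)$ on $[0,t_1]$ with $\|e\|\le\eta/2$. Only finitely many vectors $k(y)$ are involved, and we let $V$ bound their norms.

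Divide $[0,t_1]$ into intervals of length $\tau$ with $2V\tau\le\eta/4$. On each interval, use the velocities $k(y)$ in succession, each for a time equal to the integral of $\chi_y(\xi+e)$ over that interval. The resulting polygonal path $\hat\xi$ agrees with $\xi$ at all division points. While it uses $k(y)$, we have

$$\|y-\hat\xi(t)\|\le\eta/4+\eta/2+2V\tau\le\eta .$$

So $\hat\xi$ solves (6) for $k$, with $u=0$ and error $y-\hat\xi(t)$. Hence $\xi(t_1)=\hat\xi(t_1)$ meets the requirements of Definition 1. ∎

*Proof of Proposition 1(a) and (b).* Suppose first that $k$ is locally Lipschitz and tolerates $(0,\eta)$ with $0<\eta\le\frac18$. Solutions stay in a compact set, so they exist for all time.

For a solution starting in $K\times\{0\}$, lift the path $r(x(t))$ to $\widetilde G$, starting on $\widetilde K$. Since $r(\mathcal T)=\{0\}$, the lift rests at a point over $0$ for $t\ge T$. Replace the error $e$ by $\theta e$. The resting point depends continuously on $(x_0,\theta)\in K\times[0,1]$ and lies in a discrete set. It is therefore one point $o$, the same for all $x_0\in K$ and all errors bounded by $\eta$.

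The error-free solutions give a null-homotopy of the degree-one loop $r|_K$. By Lemma 1, for each $a\in\{0,1\}^m$ there is an error-free solution $\xi_a=(x_a,z_a)$ whose lift is at $p_a$ at some time $t_a\le T$. In particular, $x_a(t_a)$ lies on the segment

$$I:=r^{-1}(p)=\{(m+\tfrac12,\tfrac12)\}\times[2m-\tfrac14,2m+\tfrac14].$$

We use the following observation.

(∗) *Suppose two paths in $\Omega$ start in $I$, end in $\mathcal T$ and stay within $\frac18$ of each other. If lifts of their images under $r$ both end at $o$, then these lifts start at the same point.*

Indeed, the straight-line homotopy between the paths stays in $[G_m]_{1/4}$. As $I$ and $\mathcal T$ are convex, $r$ turns it into a homotopy with fixed endpoints $p$ and $0$, and (∗) follows by homotopy lifting.

Suppose now that $d:=\xi_b(t_b)-\xi_a(t_a)$ satisfies $\|d\|\le\eta$. Define

$$\zeta(t)=\xi_b(t)\quad(t\le t_b),\qquad\zeta(t_b+s)=\xi_a(t_a+s)+d\quad(s\ge0).$$

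This is the solution whose error is $0$ before $t_b$ and $-d$ afterwards. Its lift is at $p_b$ at time $t_b$ and ends at $o$. Applying (∗) to the $x$-components of $\xi_a(t_a+s)$ and $\zeta(t_b+s)$, $0\le s\le T$, gives $p_a=p_b$.

Thus the $2^m$ points $\xi_a(t_a)\in I\times[-1,1]^q$ are pairwise more than $\eta$ apart. This set is covered by $\lceil2/\eta\rceil^{q+1}\le(3/\eta)^{q+1}$ boxes of diameter at most $\eta$. Hence $\eta\le3\lambda$.

Next we remove the restriction $\eta\le\frac18$. We must have $\eta<\frac12$. Otherwise the error-free solution from the origin and its translate by $(\frac12,0,\dots,0)$ would both be solutions starting in $K\times\{0\}$, and they cannot both be in $\mathcal T$ at time $T$. So the preceding argument applies to $\eta/4$ and gives

$$\eta\le12\lambda\qquad\text{for locally Lipschitz }k.\tag{8}$$

Part (a) follows from (8) and Lemma 2. For (b), an error $e$ acts as the disturbance $k(\xi+e)-k(\xi)$, of norm at most $L\|e\|$. So $k$ tolerates $(0,\varepsilon/L)$, and (8) applies. ∎

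For part (c) we turn a sequence of collapses into a feedback. The passage from combinatorial vector fields to flows is known; see [15]. We need a version whose constants depend neither on the complex nor on the dimension.

**Lemma 3.** *Let $Y\subset\mathbb R^N$ be a complex of mesh $h$ that collapses to $0$. There are $T>0$ and a smooth $5$-Lipschitz field $k$ such that $\|k\|\le2h$ and $k(\xi)=-\xi$ for $\|\xi\|\le h/8$, and such that every solution of $\dot\xi=k(\xi)+u$ with $\xi(0)\in Y$ and $\|u\|\le h/32$ stays in $[Y]_{h/4}$ and satisfies $\|\xi(t)\|\le h/8$ for $t\ge T$.*

*Proof.* By the scaling $\xi\mapsto h\,k(\xi/h)$ we may take $h=1$. For a cell $C$, let $Q(C)$ be the cube of radius $\frac14$ about its centre. These cubes tile $\mathbb R^N$, and $[Y]_{1/4}$ is the union of the $Q(C)$ over the cells of $Y$.

Let $\{0\}=Y_0\subset\dots\subset Y_\ell=Y$ be the reversed collapse, where $Y_j$ adds a cell $C_j$ and its free face $C_j'$. Put $E_j=Q(C_j')\cup Q(C_j)$. Let $\psi_j$ be the maximum-norm distance to the complement of $E_j$, and let $\nu_j$ be the unit vector pointing from the centre of $C_j'$ to that of $C_j$. Let $b$ be the odd 1-periodic function with $b(s)=-s$ on $[-\frac14,\frac14]$ and $b(s)=s-\frac12$ on $[\frac14,\frac34]$. Define

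$$f(\xi)=\big(b(\xi_1),\dots,b(\xi_N)\big)+4\sum_j\psi_j(\xi)\,\nu_j .$$

The boxes $E_j$ have disjoint interiors, so $f$ is 5-Lipschitz and $\|f\|\le\frac54$. Consider $\dot\xi=f(\xi)+u$ with $\|u\|\le\frac1{16}$.

First, each $[Y_j]_{1/4}$ is forward invariant. At one of its boundary points, all the functions $\psi_1,\dots,\psi_\ell$ vanish. That point lies in a box $[C]_{1/4}$ with $C$ a cell of $Y_j$. On every facet of this box, the first term of $f$ has inward normal component $\frac14$. So the solution remains in the box for a short time, which proves invariance.

Second, a solution cannot stay in $E_j$ for 21 units of time. Suppose it does so on $[0,21]$. Take coordinates centred at the centre of $C_j'$, with $s\in[-\frac14,\frac34]$ along $\nu_j$. Each other coordinate $y\in[-\frac14,\frac14]$ obeys $\dot y=\pm y+u_y$, with a fixed sign.

- With the minus sign, $|y|\le\frac18$ for $t\ge2$.
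- With the plus sign, $|y|\le\frac18$ for $t\le19$, since otherwise $|y|$ would exceed $\frac14$ within two units of time.

Hence on $[2,19]$ we have $\psi_j\ge\frac18$ and $b(s)\ge-\frac14$ when $s\in[-\frac18,\frac58]$, and $b(s)\ge\frac18$ for the other values of $s$. In both cases $\dot s\ge\frac1{16}$. So $s$ increases by more than 1, which is impossible.

It follows that within time $21\ell$ the solution reaches $Q(\{0\})$, where $f(\xi)=-\xi$. From two units of time later on, $\|\xi\|\le\frac18$.

Finally, let $k$ be the convolution of $f$ with an even mollifier of radius $\frac1{160}$. Then $\|k-f\|\le\frac1{32}$, and $k(\xi)=-\xi$ for $\|\xi\|\le\frac18$. The lemma follows. ∎

It remains to span $K$ by a disk of the right mesh. Each stage doubles the disk built so far, as in the usual surgery on a capped grope [16]. The two copies can be separated either in space or in an internal state. We identify $\mathbb R^3$ with $\mathbb R^3\times\{0\}$.

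**Lemma 4.** *Let $\kappa=\lceil m/(q+1)\rceil$ and $h=2^{-6-\kappa}$. There is a complex $\Delta_0\subset[G_m]_{1/64}\times[0,\frac1{64}]^q$ of mesh $h$ that is a disk with boundary $K$ and coincides with $U_1$ in $\{x_3<1\}$.*

*Proof.* We construct disks $\Delta_m,\dots,\Delta_0$. Each $\Delta_i$ has boundary $\Gamma_i$, and for $i<m$ it coincides with $U_{i+1}$ in $\{x_3<2i+1\}$. Start with $\Delta_m=P$ at mesh $\frac1{64}$.

*The first $\kappa$ steps take place in $\mathbb R^3$.* Let $\Delta_i$ have mesh $g$. We have $R_i\cap\Delta_i=\Gamma_i$, and $R_i$ deformation retracts onto $\Gamma_i$. So $Y=R_i\cup\Delta_i$ is contractible. By (F2), so is

$$M=Y+[0,g/2]^3,$$

which is a translate of $[Y]_{g/4}$ and has mesh $g/2$.

The set $M$ is a 3-manifold with boundary. To see this, note that its cubes correspond to the cells of $Y$, as in the proof of Lemma 3. The eight grid cubes around a corner correspond to those faces of a 3-cell that contain a given vertex. Since $Y$ is closed under taking faces, $M$ is locally a union of octants that, after reflections, is closed under decreasing each coordinate. Such a set is empty, is everything, or is bounded by a Lipschitz graph over the plane orthogonal to $(1,1,1)$.

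The boundary of a compact contractible 3-manifold is a 2-sphere, by Poincaré–Lefschetz duality. Moreover $O_i\subset\partial M$, because $O_i\subset M\subset\{x_3\ge2i-1\}$. Therefore

$$\Delta_{i-1}=(\partial M\setminus O_i^\circ)\cup U_i$$

is a disk of mesh $g/2$ with the required properties.

To locate it, write a point of $\partial M\setminus O_i^\circ$ as $y+w$ with $y\in Y$ and $w\in[0,g/2]^3$. Then $y$ is not interior to $R_i$. If $y\in O_i^\circ$, then $w_3=0$, as otherwise $y+w$ would be interior to $M$. In that case the segment from $y$ to $y+w$ meets $\partial O_i\subset\Sigma_i$. Thus $\Delta_{i-1}\subset[\Sigma_i\cup\Delta_i]_{g/2}$. After $\kappa$ steps the mesh is $h$ and the disk lies in $[G_m]_{1/64}$.

*The remaining $m-\kappa\le q\kappa$ steps use the internal states.* Assign each step to a coordinate $z_l$, using no coordinate more than $\kappa$ times. If $z_l$ has been used $j$ times, then inductively $0\le z_l\le(2^j-1)h$ on $\Delta_i$. Let $w$ be the vector of length $2^jh$ in the $z_l$ direction, so that $\Delta_i$ and $\Delta_i+w$ are disjoint. Let $A=\partial J_i\times[2i-1,2i]$ be the inner wall of $R_i$, with lower rim $\Gamma'$. Put

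$$\Delta_{i-1}=(\Sigma_i\setminus A^\circ)\ \cup\ \Delta_i\ \cup\ (\Gamma'+[0,1]w)\ \cup\ \big((A\cup\Delta_i)+w\big).$$

The first set is a sphere with three holes, bounded by $\Gamma_{i-1}$, $\Gamma_i$ and $\Gamma'$. The second closes $\Gamma_i$. The last two form a disk that closes $\Gamma'$, and there are no other intersections. So $\Delta_{i-1}$ is a disk of mesh $h$ with the required properties. Its projection to $\mathbb R^3$ stays in $[G_m]_{1/64}$, and on it $0\le z_l\le(2^{j+1}-1)h<\frac1{64}$. ∎

*Proof of Proposition 1(c).* Let $Y=\mathcal X_0\cup\Delta_0$, at mesh $h$. The set $\mathcal X_0$ is the product of a planar frame around $\partial J_0$ with $[-\frac1{64},\frac1{64}]$. Collapsing the frame onto $\partial J_0$ and then shortening the interval collapses $\mathcal X_0$ onto $\partial J_0\times[0,\frac1{64}]=\mathcal X_0\cap\Delta_0$. Hence $Y$ collapses to $\Delta_0$, and then to $0$ by (F1). Also

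$$[Y]_{h/4}\subset[G_m]_{1/32}\times[-1,1]^q.\tag{9}$$

The field given by Lemma 3 therefore tolerates $(h/32,0)$, and $h/32\ge2^{-12}\lambda$. An error of size $\eta$ acts as an additional disturbance of size at most $5\eta$. ∎

## 4. ISS with guaranteed safety

We now express the static case in terms of the gains in (3) and (4).

**Corollary 1.** *Consider the robot (2) in the lattice problem (7).*

*(a) There is a smooth static feedback, with Lipschitz constant bounded independently of $m$, that makes the closed loop ISS with guaranteed safety. One can take $\gamma(s)=s$ for $s\le2^{-m-12}$, and $\sigma(s)=s$, $\mu(s,t)=s+t/2$, $\phi(s)=4\delta_0s$, $\delta=\delta_0$.*

*(b) Suppose that a locally Lipschitz static feedback makes the closed loop ISS with guaranteed safety and has Lipschitz constant $L$ on $\Omega$. If $\gamma(\varepsilon)<\frac18$ and $\phi(\varepsilon)<\min\{\mu(\frac1{32},0),\delta\}$, then*

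$$L\ge 2^m\varepsilon/12.$$

*Proof.* (a) Take the feedback of Proposition 1(c) with $q=0$, so that $h=2^{-m-6}$. Multiply it by a cutoff that equals 1 on $[G_m]_{1/32}$, vanishes outside $[G_m]_{3/64}$ and has uniformly bounded gradient. Call the product $k_0$.

Let $d$ be the signed distance to $\partial\mathcal D$, positive outside $\overline{\mathcal D}$. Let $k_1$ be $\nabla d$ times a fixed cutoff of $d$ that equals 1 for $|d|\le\delta_0$ and is supported in $|d|<2\delta_0$. Let $k_2(x)=-(1-\chi(x/R))x$, where $R$ is the radius of $\mathbb B$ and $\chi$ is a fixed compactly supported cutoff equal to 1 on the Euclidean ball of radius 2. The three fields have disjoint supports. Their sum $k$ is smooth and has a Lipschitz constant bounded independently of $m$.

If the right-hand side of (4) is positive, then $\|u\|<\frac14$. Hence $\dot d\ge1-\sqrt3\|u\|>\frac12$ while $|d|\le\delta_0$. This gives $|x(t)|_{\mathcal D}\ge\min\{|x_0|_{\mathcal D}+t/2,\delta_0\}$, which implies (4).

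If $\|u\|_{L^\infty}\le h/32$, then by (9) the solutions from $\mathcal X_0$ are those of Lemma 3. They are uniformly bounded, and by time $T$ they enter the invariant cube $\|x\|\le h/8$, where $k(x)=-x$. So

$$\|x(t)\|\le c_me^{-t}\|x_0\|+\|u\|_{L^\infty}$$

for some $c_m\ge1$. For arbitrary $u$, boundedness of $k(x)+x$ gives $\|x(t)\|\le e^{-t}\|x_0\|+c_m'+\|u\|_{L^\infty}$. Thus (3) holds for any $\gamma\in\mathcal K$ with $\gamma(s)\ge s$ for all $s$ and $\gamma(s)\ge c_m'+s$ for $s\ge h/32$. We may take $\gamma(s)=s$ for $s\le h/64$.

(b) By (5), $|x_0|_{\mathcal D}>\frac1{32}$ on $\mathcal X_0$. For $\|u\|\le\varepsilon$, the right-hand side of (4) is therefore at least a positive constant, so the solution cannot leave $\Omega$. By (3), it lies in $\mathcal T$ after a uniform time. Hence the feedback tolerates $(\varepsilon,0)$. Extend its restriction to $\Omega$, one component at a time, to an $L$-Lipschitz map on $\mathbb R^3$. This does not change these solutions, and Proposition 1(b) applies. ∎

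The feedback $-x$ gives ISS and the feedback $k_1$ gives ISSf, each with gains and Lipschitz constant independent of $m$. By Corollary 1(b), keeping *both* sets of gains independent of $m$ forces $L$ to grow at least like $2^m$.

A single certificate for both properties must also be complicated, even when no robustness is required.

**Corollary 2.** *In the problem (7), let $W$ be a polynomial such that a component $S$ of some sublevel set $\{W\le c\}$ satisfies $\mathcal X_0\subset S\subset\Omega$ and contains no critical point other than $0$. Then $\deg W\ge2^{m+1}$. Such polynomials exist.*

*Proof.* The flow of $-\nabla W$ preserves the compact set $S$ and drives it uniformly to $0$. Define $o$ and the points $x_a(t_a)$ for this flow as in Section 3. For $y\in S\cap I$, lift the image under $r$ of its trajectory so that it ends at $o$. The starting point of this lift is locally constant in $y$, and it equals $p_a$ at $y=x_a(t_a)$.

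So these $2^m$ points lie in distinct components of $S\cap I$. On the line through $I$, the function $W$ therefore exceeds $c$ somewhere between any two of them. It also exceeds $c$ beyond the outermost ones, since $S$ is bounded. Its restriction to this line has at least $2^m$ local minima and $2^m-1$ local maxima, which gives the degree bound.

For existence, consider the field $k_0$ above. Its basin of attraction contains $\mathcal X_0$ and lies in $\Omega$. On this basin, let $W_0(x_0)$ be the eventual constant value of $e^{2t}x(t)^\top x(t)$. Then $W_0$ is smooth, equals $x^\top x$ near $0$, and satisfies $\dot W_0=-2W_0$. Its sublevel sets are compact, being images of a small ball under the flow. Choose $c>\max_{\mathcal X_0}W_0$. Any polynomial with $\nabla W(0)=0$ that is sufficiently $C^2$-close to $W_0$ on $\{W_0\le c+1\}$ has the required properties. ∎

If the controller has an exact clock, the argument of Section 3 bounds the margin and the settling time jointly.

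**Proposition 2.** *In the problem (7), let $k(t,\xi)$ be a controller of order $q$ that is continuous, locally Lipschitz in $\xi$, and bounded in norm by $V>0$ for $\xi\in\Omega\times[-1,1]^q$. If it tolerates $(0,\eta)$ with $0<\eta\le\frac18$ and settling time $T$, then*

$$\lceil4/\eta\rceil^{q+1}\,\lceil2VT/\eta\rceil\ge2^m.$$

*Proof.* Obtain $o$, $\xi_a$ and $t_a$ as in Section 3. If the inequality fails, the pigeonhole principle gives $a\ne b$ with $\|\xi_a(t_a)-\xi_b(t_b)\|\le\eta/2$ and $0\le V(t_b-t_a)\le\eta/2$. Then $\|\xi_a(t)-\xi_b(t_b)\|\le\eta$ for $t\in[t_a,t_b]$.

Put $d=\xi_b(t_b)-\xi_a(t_b)$. The path $\zeta$ that equals $\xi_b$ up to $t_b$ and $\xi_a+d$ afterwards is a solution with error at most $\eta$. Applying (∗) to the $x$-components of $\xi_a(t)$ and $\zeta(\max\{t,t_b\})$ on $[t_a,T]$ gives $p_a=p_b$, a contradiction. ∎

Finally, the loss of robustness does not occur in the plane.

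**Proposition 3.** *Consider any lattice problem in $\mathbb R^2$. If some locally Lipschitz controller of any order tolerates $(0,0)$, then a smooth $5$-Lipschitz static feedback tolerates $(\varepsilon,\eta)$ whenever $\varepsilon+5\eta\le2^{-11}$.*

*Proof.* Let $y$ be the centre of a unit square lying in a bounded component of $\mathbb R^2\setminus K$. Some loop in $K$ winds around $y$. The closed loop deforms it within $\Omega$ into $\mathcal T$, which does not contain $y$. Hence $y\in\Omega$, and by (5) the square belongs to $G$.

Adding all such squares to $K$ gives a subcomplex of $G$ with contractible components. The paths $r(x(t))$ show that it lies in the component of $G$ containing $0$. Add all vertices of that component. Then add edges of $G$ joining distinct components, one at a time, until the result $K'$ is connected.

The complex $K'$ is contractible. By (F2) and (F1), $[K']_{1/64}$ collapses to $0$ at mesh $h=\frac1{64}$. It contains $\mathcal X_0$, and its $h/4$-neighbourhood lies in $\Omega$. Lemma 3 completes the proof. ∎

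## 5. Numerical example

Take $m=40$. The workspace is a neighbourhood of 1401 unit squares, with thickness at least $\frac18$, and all initial states satisfy $\|x_0\|<2$. Proposition 1 gives the following bounds on the measurement error.

| Internal states $q$ | Some controller tolerates | No controller tolerates |
|---|---|---|
| 0 | $4\times10^{-17}$ | $2.2\times10^{-11}$ |
| 1 | $4\times10^{-11}$ | $2.3\times10^{-5}$ |
| 3 | $4\times10^{-8}$ | $2.4\times10^{-2}$ |

Now delete one open edge from the loop $K$, leaving the workspace unchanged. The new initial set is the product of a planar disk and an interval, so it is collapsible. Lemma 3 then gives a static feedback that tolerates errors of $2^{-11}/5\approx10^{-4}$ for every $m$. The loss is thus caused by serving the whole loop of initial states with one controller, which forces trajectories through all $m$ stages.

## 6. Conclusion

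We have given a family of three-dimensional problems in which ISS with guaranteed safety is attainable by smooth feedback, but only with a disturbance margin per unit gain that is exponentially small in the volume of the workspace. For this family we determined the margin up to absolute constants, for any number of bounded noisy controller states. The bounds do not cover hybrid controllers or noise-free internal states other than a clock, and we have not shown that the family is the worst one of its volume.
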